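# Best reply structure of large games with correlated payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pangallo, Heinrich and Farmer computed the frequency of every collection of best reply cycles and fixed points in random two-player games with $N$ moves and independent payoffs. For correlated payoffs they relied on simulation. We treat the correlated case as $N\to\infty$. We assume that the cells of the payoff matrix are i.i.d. with continuous marginals, and that the two payoff ranks in a cell are exchangeable and monotonically dependent. This covers Gaussian payoffs with any correlation $\Gamma$. When the mean number $\lambda$ of pure Nash equilibria is $o(N)$, we find the joint law of all cycles and fixed points, with vanishing error in total variation. It depends on the payoff distribution only through $\lambda$. If in addition $\lambda$ is at least an inverse power of $N$, the frequency of acyclic games is asymptotic to $2e\lambda/N$. When $\lambda$ is of order $N$, that frequency is approximated by a Fredholm determinant. For Gaussian payoffs with fixed $\Gamma$, the share of cycles among the attractors tends to one if $\Gamma\le 1/3$ and to zero otherwise. By contrast, the frequency of acyclic Gaussian games tends to one if and only if $(1-\Gamma)\log N\to0$.

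---

Many convergence theorems for learning in games assume that best replies cannot form a cycle. To judge how restrictive this is, Pangallo, Heinrich and Farmer [1] drew games at random and recorded the attractors of best reply dynamics. Their ensemble has two parameters, the number of moves $N$ and the correlation $\Gamma$ between the players' payoffs. Their simulations show that both matter. Their main analytical result, a formula for the frequency of each set of attractors, holds only at $\Gamma=0$, where all configurations of best replies are equally likely.

The independent case is now well understood. The best replies form a random bipartite mapping [2]. The number of pure equilibria is asymptotically Poisson [3], the frequency of acyclic games is known exactly [4], and so is the probability that best reply dynamics converges [5].

Less is known under dependence. Rinott and Scarsini [6] studied how its sign affects the number of equilibria. Mimun, Quattropani and Scarsini [7] proved convergence of best reply dynamics when the two payoffs in each cell coincide with a probability that is not too small. The work closest to ours is that of Karelas, Lugosi and Zhang [8]. They obtain Poisson limits for short cycles, the mean number of cycles and the order of the longest cycle in several ensembles. Within the Gaussian family these correspond to $\Gamma\in\{-1,0,1\}$. To our knowledge, neither the law of the attractors nor the frequency of acyclic games has been determined at any other correlation.

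Here we determine both asymptotically, for every fixed $\Gamma$ and for a wider class of payoff distributions. The answers separate two properties that are easily confused. For fixed $1/3<\Gamma<1$, a large game almost always has many cycles, yet best reply dynamics from a random start almost always avoids them.

## Results

### Best reply structure

Row and Column have $N$ moves each. The payoff pairs in the $N^2$ cells are i.i.d. with continuous marginals, and their law may depend on $N$. Best replies depend only on ranks. We therefore replace the two payoffs in a cell by their upper quantiles $(U,V)$, which are uniform on $[0,1]$. Row's best reply minimizes $U$ within a column, and Column's minimizes $V$ within a row.

We assume throughout that $(U,V)$ and $(V,U)$ have the same law, and we put
$$\kappa(y\mid x)=\Pr(V\le y\mid U=x).$$
The ensemble is *aligned* if $\kappa$ can be chosen nonincreasing in $x$, and *opposed* if it can be chosen nondecreasing in $x$. It is *monotone* in either case. The Gaussian ensemble is aligned for $\Gamma\ge0$ and opposed for $\Gamma\le0$. The ensemble of [7] is aligned.

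| Term | Meaning |
|---|---|
| $n_1$ | Number of fixed points (pure Nash equilibria) |
| $n_k$, $k\ge2$ | Number of best reply cycles using $k$ moves of each player |
| Cycle type $\boldsymbol c$ | $(n_2,n_3,\dots)$ |
| Best reply vector $\boldsymbol v$ | $(n_1,\boldsymbol c)$, with frequency $\rho(\boldsymbol v)$ |
| $C$ | $\sum_{k\ge2}kn_k$; the game is *acyclic* if $C=0$ |
| Share of cycles $\mathcal F(\boldsymbol v)$ | $C/(C+n_1)$, with mean $\mathcal F_N$ |

We also write
$$\lambda=\mathbb E n_1=N^2\,\mathbb E\big[(1-U)^{N-1}(1-V)^{N-1}\big],\qquad z(\boldsymbol c)=\prod_{k\ge2}\frac1{k^{n_k}n_k!}.$$

### Frequency of best reply vectors

In best reply dynamics the players alternate. We let the first mover reply to a uniformly random move of the opponent.

**Theorem 1.** *Consider a monotone ensemble with $\lambda=o(N)$.*

*(a) Summing over all vectors with $n_1+C\le N$,*
$$\sum_{\boldsymbol v}\left|\rho(\boldsymbol v)-\frac{e^{-\lambda}\lambda^{n_1}}{n_1!}\cdot\frac{2e\,(n_1+C)}{N}\,e^{-C(C+2n_1)/N}\,z(\boldsymbol c)\right|\longrightarrow0 .$$

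*(b) Up to $o(1)$ in total variation, $\boldsymbol v$ can be sampled as follows. Draw $n_1$ Poisson with mean $\lambda$ and an independent standard exponential $\xi$. Put $M=\lfloor\sqrt{n_1^2+N\xi}\rfloor-n_1$. Take $\boldsymbol c$ from the cycles of length at least two of a uniform permutation of $M$ points.*

*(c) The share of cycles predicts non-convergence of best reply dynamics:*
$$\mathbb E\,\big|\Pr(\text{no convergence}\mid\boldsymbol v)-\mathcal F(\boldsymbol v)\big|\to0 .$$

The theorem describes cycles of all lengths jointly. Part (c) justifies, for these correlated ensembles, the use of $\mathcal F(\boldsymbol v)$ as a predictor in [1].

### Frequency of acyclic games

Under the hypotheses of Theorem 1 acyclic games are rare, so an additive approximation does not give their frequency. The next result controls the relative error.

**Theorem 2.** *Consider a monotone ensemble with $\lambda=o(N)$. For each fixed cycle type $\boldsymbol c$ and each $A>0$,*
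$$\Pr(\text{the cycle type is }\boldsymbol c)=(1+o(1))\,\frac{2e\,(\lambda+C)}N\,z(\boldsymbol c)+O(N^{-A}).$$
*In particular, $\Pr(\text{acyclic})\sim2e\lambda/N$ if $\lambda$ is at least a fixed inverse power of $N$. In zero-sum games the constant doubles:*
$$\Pr(\text{acyclic})\sim 4e\lambda/N=8e\Big/\binom{2N}{N}.$$

It remains to treat games in which $\lambda$ is of order $N$. Let $\mu(dx)=N(1-x)^{N-1}dx$ be the law of the best rank in a row or column. Let $T$ be the integral operator on $L^2(\mu)$ with kernel $1-\kappa(y\mid x)$, and put $t_k=\operatorname{tr}T^{2k}$.

**Theorem 3.** *Suppose $\liminf\lambda/N>0$. Monotonicity is not required. Then $(n_k)_{k\ge2}$ is within $o(1)$ in total variation of a sequence of independent Poisson variables with means $t_k/k$. In particular,*
$$\Pr(\text{acyclic})={\det}_2(\mathrm{Id}-T^2)+o(1),$$
*where ${\det}_2(\mathrm{Id}-T^2)=\exp(-\sum_{k\ge2}t_k/k)$ is the regularized Fredholm determinant.*

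### Variation of the best reply structure

For Gaussian payoffs these theorems give the dependence on $\Gamma$ that was explored numerically in [1]. Write $\gamma=\Gamma/(1+\Gamma)$ and $x!=\int_0^\infty s^xe^{-s}ds$, and let $\Phi$ be the standard normal distribution function.

**Corollary 4.** *In the Gaussian ensemble the following hold.*

*(a) For fixed $\Gamma\in(-1,1)$,*
$$\Pr(\text{acyclic})\sim\frac{2e\,((-\gamma)!)^2}{\sqrt{1-\Gamma^2}}\;N^{-\frac{1-\Gamma}{1+\Gamma}}\,(4\pi\log N)^{-\gamma}.$$

*(b) For fixed $\Gamma\in[-1,1)$, $\mathcal F_N\to1$ if $\Gamma\le1/3$ and $\mathcal F_N\to0$ if $\Gamma>1/3$. The number of cycles is asymptotically normal with mean and variance $\nu\log N$. Here $\nu=1/2$ in the first case and $\nu=(1-\Gamma)/(1+\Gamma)$ in the second.*

*(c) Fix $u\in\mathbb R$, and let*
$$\Gamma=\frac13+\frac{2\log\log N+8u}{9\log N},\qquad w=\tfrac34\,\pi^{-1/4}\big((-\tfrac14)!\big)^2e^u .$$
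*Then $\mathcal F(\boldsymbol v)$ converges in law to $1-w/\sqrt{w^2+\xi}$, with $\xi$ standard exponential, and $\mathcal F_N\to1-\sqrt\pi\,w\,e^{w^2}\operatorname{erfc}(w)$.*

*(d) If $4(1-\Gamma)\log N\to\sigma^2$ with $0<\sigma<\infty$, then*
$$\Pr(\text{acyclic})\to{\det}_2(\mathrm{Id}-T_\sigma^2)\in(0,1).$$
*Here $T_\sigma$ acts on $L^2((0,\infty),e^{-s}ds)$ with kernel $\Phi\big(\sigma/2+\sigma^{-1}\log(s/t)\big)$. The limit is $1$ if $(1-\Gamma)\log N\to0$, and it is $0$ if $(1-\Gamma)\log N\to\infty$.*

In (b) and (c), the probability that best reply dynamics fails to converge has the same limit as $\mathcal F_N$, by Theorem 1(c).

### Analytical approach

Correlation makes the best replies dependent, so counting configurations no longer gives their frequency. We instead condition on the position and value of all of Row's best replies. Column's best replies then become independent, and two successive replies define a random map on the rows with independent values.

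When $\lambda=o(N)$, the transition matrix of this map is close to a matrix of rank one. A determinant expansion gives Theorem 2, and a coupling with the rank-one map gives Theorem 1. Theorem 3 follows from an exact integral for the probability of a cycle. The proofs are in the Supplemental Information.

## Discussion

The Gaussian ensemble has three distinct transitions. Pure equilibria appear at $\Gamma=0$ [6]. They overtake the cycles at $\Gamma=1/3$. The cycles disappear only when $1-\Gamma$ is of order $1/\log N$. For fixed $\Gamma\le1/3$, Theorem 1 shows that the cycle type has asymptotically the same law as for independent payoffs. In large games, competition therefore makes acyclicity rarer by removing equilibria, while leaving the typical cycles unchanged.

Our results are asymptotic and concern best replies only. They do not establish convergence or non-convergence of the six learning algorithms simulated in [1]. Outside the zero-sum case, we also do not obtain the exact order of the acyclic frequency when $\lambda$ is smaller than every inverse power of $N$.

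## Materials and Methods

### Notation

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(N^{-A})$ for every $A$. The symbols $o_P$ and $O_P$ denote bounds in probability, and $K$ is an absolute constant. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix.

### Standard tools

Besides the inequalities of Hoeffding, McDiarmid and Kolmogorov and Chebyshev's association inequality, we use three known results.

**(T1) Poisson approximation** [9]. Let $W\ge0$ be integer valued with mean $\lambda$, and let $W^*$ have its size-biased law. For any coupling,
$$d_{TV}(W,\mathrm{Poisson}(\lambda))\le\min(1,\lambda)\,\mathbb E|W+1-W^*|.$$

**(T2) Matrix-tree theorem.** Let each element $i$ of a finite set independently point to $i'$ with probability $H_{ii'}$, and to nothing with the remaining probability. The probability that no cycle or loop forms is $\det(\mathrm{Id}-H)$. This is inclusion–exclusion over families of disjoint cycles.

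**(T3) Random permutations** [10]. A uniform permutation of $C+m$ points has cycle type $\boldsymbol c$ and $m$ fixed points with probability $z(\boldsymbol c)/m!$. The number of cycles of a uniform permutation of $M$ points is asymptotically normal with mean and variance $\log M$.

Determinants were applied to independent games in [4]. Exposing an orbit step by step follows [5, 7]. The identities for rank-one maps in S4 are classical [11]. The Gaussian tail calculation in S6 is of a known type [12], and the scaling in Corollary 4(d) is that of Hüsler and Reiss [13].

---

# Supplemental Information

Sections S1–S4 assume a monotone ensemble with $\lambda=o(N)$.

## S1. Frequency of fixed points

The intensity measure of the ranks at the equilibria is
$$\Lambda(dx,dy)=N^2(1-x)^{N-1}(1-y)^{N-1}\Pr(U\in dx,V\in dy),$$
with total mass $\lambda$. Dividing its integrand by $(1-x)(1-y)$ multiplies it by at most $4$ on $[0,1/2]^2$, and leaves negligible mass elsewhere. We use this fact without further comment. Put
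$$\chi(y)=\int\kappa(y\mid x)\,\mu(dx),\qquad\psi(x)=\int\kappa(y\mid x)\,\mu(dy).$$
Then
$$\beta:=\int\chi\,d\mu=\int\psi\,d\mu=N\,\mathbb E[(1-U)^{N-1}(1-V)^N]\le\lambda/N.\tag{1}$$
By the association inequality, $\lambda\ge1$ in the aligned case and $\lambda\le1$ in the opposed case.

**Lemma S1.** *There is $\tau\le(\log N)^2/N$ such that $N\tau\to\infty$, $\chi(\tau)\to0$ and*
$$\Lambda(\max(x,y)>\tau/2)=o(\lambda)+\mathrm{negl}.$$
*Moreover, $\int x\,d\Lambda\to0$.*

*Proof.* In the aligned case take $\tau=\log(N/\lambda)/(2N)$. Then
$$\chi(\tau)=N\,\mathbb E[(1-U)^{N-1};V\le\tau]\le(1-\tau)^{-N}\lambda/N=O(\sqrt{\lambda/N}).$$
The $x$-marginal of $\Lambda$ has density $N\,\mathbb E[(1-V)^{N-1}\mid U=x]$ with respect to $\mu$, and this density is nonincreasing. Both marginals of $\Lambda/\lambda$ are therefore stochastically smaller than $\mu$, which gives the other claims.

In the opposed case take $\tau=(\log N)^2/N$. Then $\chi(\tau)\le\int_0^1\kappa(\tau\mid x)\,dx=\tau$. The tail mass is at most $N^2(1-\tau/2)^{N-1}$, which is negligible. Finally, $\int x\,d\Lambda\le\tau+\mathrm{negl}$. ∎

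Let $r(j)$ be Row's best reply to column $j$, and let $X_j=\min_iU_{ij}$. These variables are all independent, with $r(j)$ uniform and $X_j\sim\mu$. Define
$$I_i=r^{-1}(i),\qquad d_i=|I_i|,\qquad b_i=|\{j\in I_i:X_j>\tau\}|.$$
Let $S$ be the set of rows containing an equilibrium, so that $|S|=n_1$.

**Lemma S2.** *We have $d_{TV}(n_1,\mathrm{Poisson}(\lambda))\to0$, and*
$$\mathbb E\sum_{i\in S}d_i=(2+o(1))\lambda+\mathrm{negl},\qquad\mathbb E\sum_{i\in S}b_i=o(\lambda)+\mathrm{negl}.$$

*Proof.* Condition on $(1,1)$ being an equilibrium with ranks $(x,y)$. The cells stay independent. The other cells of column 1 are conditioned on $U>x$, the other cells of row 1 on $V>y$, and the rest are unchanged. For $j\ne1$,
$$\Pr(r(j)=1)=\frac{1-\chi(y)}{N(1-y)},\qquad\Pr(r(j)=1,\,X_j>\tau)\le\frac{(1-\tau)^N}{N(1-y)}.$$
Column 1 contributes $1$ to $d_1$ and $1_{x>\tau}$ to $b_1$. Integrating against $\Lambda$ and applying Lemma S1 gives both expectations.

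Averaged over $(x,y)\sim\Lambda/\lambda$, the number $n_1^*$ of equilibria of the conditioned game has the size-biased law. Couple the two games so that they share the subgame on the moves $2,\dots,N$. An equilibrium $(i,j)$ of this subgame fails in the full game only if $U_{1j}<U_{ij}$ or $V_{i1}<V_{ij}$. Put
$$\alpha=N^2\,\mathbb E[U(1-U)^{N-2}(1-V)^{N-2}],$$
which tends to zero by Lemma S1. The expected number of failures is at most $2\alpha$ in the original game, and at most $\alpha/(1-x)+\alpha/(1-y)$ in the conditioned game.

In row 1 and column 1 together, the original game has at most $2\lambda/N$ equilibria on average, and the conditioned game has exactly one. Hence
$$\mathbb E|n_1+1-n_1^*|\le2\lambda/N+O(\alpha)(1+\mathrm{negl}/\lambda),$$
and (T1) applies. ∎

## S2. Conditioning on one player's best replies

Let $\mathcal X=(X_j,r(j))_{j\le N}$. Given $\mathcal X$, the cells are independent. Cell $(i,j)$ is conditioned on $U=X_j$ if $j\in I_i$, and on $U>X_j$ otherwise. Column's best replies $c(i)$ are therefore conditionally independent. The cycles and fixed points of the game correspond to those of the map $g=r\circ c$ on the rows. Define
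$$q_i=\Pr(i\in S\mid\mathcal X),\qquad P_{ij}=1_{j\notin I_i}\Pr(c(i)=j\mid\mathcal X),\qquad H_{ii'}=\sum_{j\in I_{i'}}P_{ij}.$$
The matrix $H$ has zero diagonal and row sums $1-q_i$. Put $a_i=d_i/N$ and $E=H-\mathbf 1a^{\mathsf T}$.

We compare each row with a *generic row* $W_1,\dots,W_N$. Given $\mathcal X$, its entries are independent, and $W_j$ has the law of $V$ given $U>X_j$. The density and survival function of $W_j$ are
$$\phi_j(y)=\frac{1-\kappa(X_j\mid y)}{1-X_j},\qquad G_j(y)=(1-y)\left(1+\frac{Q(X_j,y)-X_jy}{(1-X_j)(1-y)}\right),\tag{2}$$
where $Q(x,y)=\Pr(U\le x,V\le y)$. The minimum $Y$ of the generic row and its position $J$ satisfy
$$\Pr(J=j,Y\in dy\mid\mathcal X)=\frac{h_j(y)}N\,\mu(dy),\qquad h_j(y)=\phi_j(y)\prod_{l\ne j}\frac{G_l(y)}{1-y}.$$
Put $\omega_j=\Pr(J=j\mid\mathcal X)$ and $p_i=\sum_{j\in I_i}\omega_j$. Finally, let $Z_i=\min_{j\in I_i}V_{ij}$, with $Z_i=\infty$ if $I_i$ is empty, and put
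$$\theta_i(y)=\Pr(Z_i\le y\mid\mathcal X)\le\sum_{j\in I_i}\kappa(y\mid X_j).\tag{3}$$

Set $\varepsilon=2\chi(\tau)+2e^{-N\tau}+N^{-1/10}$, which tends to zero. Let $\mathcal G$ be the event on which:

- **(G1)** $B:=\prod_j(1-X_j)^{-1}\le e^2$ and $\max_jX_j\le(\log N)^2/N$;
- **(G2)** $\max_id_i\le\log N$, $\;|\sum_id_i^2-2N|\le\varepsilon N$ and $\sum_id_i^4\le16N$;
- **(G3)** $\sum_ib_i\le\varepsilon N$, $\;\sum_j\kappa(\tau\mid X_j)\le\varepsilon N$ and $\sum_jQ(X_j,\tau)\le\varepsilon$.

**Lemma S3.** *The probability that $\mathcal G$ fails is negligible. Uniformly on $\mathcal G$:*

1. *$h_j\le K$ and $P_{ij}\le K/N$. Hence $p_i\le Ka_i$ and $H_{i'i}\le Ka_i$.*
2. *$|h_j(y)-1|=O(\varepsilon+\kappa(X_j\mid y)+1_{y>\tau})$.*
3. *Both $|Np_i-d_i|$ and $\sqrt N\|E_{\cdot i}\|$ are $O(\sqrt\varepsilon\,d_i+b_i)$, where $E_{\cdot i}$ is the $i$th column of $E$.*
4. *The quantities $\|E\|$, $\sum_i|p_i-a_i|$, $\sum_ia_ib_i$ and $\sum_ia_iq_i$ tend to zero. Also $N\sum_ip_i^2\to2$ and $\sum_ip_i^3=O(N^{-2})$.*

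*Proof.* For (G1), $\log B$ is the average of $N$ independent standard exponentials, and a union bound handles the maximum.

For (G2), $\Pr(d_i\ge m)\le1/m!$, $\mathbb Ed_i^2=2-1/N$ and $\mathbb Ed_i^4\le15$. Apply McDiarmid's inequality after truncating each $d_i$ at $\log N$.

Each sum in (G3) is a sum over $j$ of independent terms, and its mean is at most half the stated bound. For the last sum, the mean is $N\mathbb E[(1-U)^N;V\le\tau]\le\chi(\tau)$. The terms are bounded by $1$, $1$ and $\tau$ respectively, so Hoeffding's inequality applies.

For $j\notin I_i$ we have
$$P_{ij}=\int_0^1\phi_j(y)\,(1-\theta_i(y))\prod_{l\notin I_i\cup\{j\}}G_l(y)\,dy.\tag{4}$$
Since $\phi_j\le1/(1-X_j)$ and $G_l(y)\le(1-y)/(1-X_l)$, we get $h_j\le B$ and $P_{ij}\le B/(N-d_i)$. This proves part 1. The same bounds show that $y>\tau$ contributes $O(\varepsilon/N)$ to (4).

For $y\le\tau$, formula (2) gives
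$$\sum_l\left|\frac{G_l(y)}{1-y}-1\right|=O\Big(\sum_lQ(X_l,\tau)+\tau\sum_lX_l\Big)=O(\varepsilon).$$
This proves part 2.

Now suppose $X_j\le\tau$. Then $\int\kappa(X_j\mid y)\mu(dy)=\chi(X_j)\le\varepsilon$. Since $(1-y)^{d_i}=1+O(\varepsilon)$ for $y\le\tau$, we obtain
$$N\omega_j=1+O(\varepsilon),\qquad NP_{ij}=1+O(\varepsilon+\theta_i(\tau)+1_{j\in I_i}).$$
By (3) and (G3), $\sum_i\theta_i(\tau)\le\varepsilon N$. With part 1 this gives $N^{-1}\sum_i(NP_{ij}-1)^2=O(\varepsilon)$. If $X_j>\tau$, both $N\omega_j$ and this average are $O(1)$. Summing over $j\in I_i$ by the triangle inequality proves part 3.

Because $b_i\le d_i$,
$$\sum_ib_i^2\le\sum_id_ib_i\le\Big(\sum_id_i^3\sum_ib_i\Big)^{1/2}=O(N\sqrt\varepsilon).$$
Together with parts 1 and 3 and (G2), this gives every claim of part 4 except the one about $q$. For that claim, $q=-E\mathbf 1$, so $a^{\mathsf T}q\le\sqrt N\|a\|\|E\|\to0$. ∎

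## S3. Frequency of acyclic games

**Lemma S4.** *Let $H$ be a square matrix with zero diagonal, and let $a$ be a probability vector. Put $q=\mathbf 1-H\mathbf 1$ and $E=H-\mathbf 1a^{\mathsf T}$. If $\|E\|\le1/2$, then*
$$\det(\mathrm{Id}-H)=\big(e+O(\|E\|^2)\big)\Big(a^{\mathsf T}q+a^{\mathsf T}Eq+O(\|E\|\,\|a\|\,\|Eq\|)\Big).$$

*Proof.* Since $E\mathbf 1=-q$, we have $(\mathrm{Id}-E)^{-1}\mathbf 1=\mathbf 1-(\mathrm{Id}-E)^{-1}q$. The determinant formula for a rank-one update gives
$$\det(\mathrm{Id}-H)=\det(\mathrm{Id}-E)\;a^{\mathsf T}(\mathrm{Id}-E)^{-1}q.$$
Expand the inverse as a geometric series. Also $\log\det(\mathrm{Id}-E)=-\operatorname{tr}E+O(\|E\|^2)$, and $\operatorname{tr}E=-1$. ∎

**Proof of Theorem 2.** Work on $\mathcal G$. Let $F$ range over the families of disjoint cycles of type $\boldsymbol c$ on the rows, and let $H(F)$ be the product of the entries of $H$ along $F$. Obtain $H^F$ from $H$ by setting the rows in $F$ to zero. By (T2),
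$$\Pr(\boldsymbol c\mid\mathcal X)=\sum_FH(F)\det(\mathrm{Id}-H^F).$$

Changing these $C$ rows alters the norm of column $i$ of $E$ by $O(a_i)$, so the column bounds in Lemma S3(3) still hold. The vector $q$ becomes $q^F_i=q_i+(1-q_i)1_{i\in F}$. Since $\|a\|=O(N^{-1/2})$, Lemma S4 gives, uniformly in $F$,
$$\det(\mathrm{Id}-H^F)=\frac eN\sum_iq_i^F\big((1+o(1))d_i+O(b_i)\big).\tag{5}$$

To sum over $F$, fix a permutation $\varsigma$ of $\{1,\dots,C\}$ of type $\boldsymbol c$. Each family arises from $1/z(\boldsymbol c)$ tuples of distinct rows $(i_1,\dots,i_C)$. So a sum weighted by $H(F)$ equals $z(\boldsymbol c)$ times an expectation over independent $i_s\sim a$, with weight
$$1_{\{i_1,\dots,i_C\text{ distinct}\}}\prod_{s=1}^C\frac{H_{i_s i_{\varsigma(s)}}}{a_{i_{\varsigma(s)}}}.$$
This weight is at most $K^C$. It tends to one in probability, because $\|a\|\to0$ and
$$\sum_{i,i'}a_i|E_{ii'}|\le\sqrt N\|a\|\|E\|\to0.$$
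Under $a$, the variable $d_i$ has mean tending to $2$ and bounded second moment, while $b_i$ and $q_i$ have means tending to zero. Therefore
$$\sum_FH(F)\to z(\boldsymbol c),\qquad\sum_FH(F)\sum_{i\in F}(1-q_i)d_i\to2Cz(\boldsymbol c),\qquad\sum_FH(F)\sum_{i\in F}b_i\to0.$$
For $C=0$ these three sums equal $1$, $0$ and $0$ exactly.

Insert (5) and average over $\mathcal X$. The expectations of $\sum_iq_id_i$ and $\sum_iq_ib_i$ are given by Lemma S2, and the complement of $\mathcal G$ contributes a negligible amount. This proves the first formula.

*Zero-sum games.* Now $V=1-U$, and $\lambda=N!^2/(2N-1)!=2N/\binom{2N}N$. There is at most one equilibrium, and an acyclic game has one. Hence
$$\Pr(\text{acyclic})=\lambda\Pr(\text{acyclic}\mid(1,1)\text{ is an equilibrium}).$$
Under this conditioning $u=U_{11}$ has the $\mathrm{Beta}(N,N)$ law, so $|u-1/2|\le N^{-1/4}$ except with negligible probability. Given $u$, the other entries of row 1 are uniform on $(0,u)$, and those of column 1 are uniform on $(u,1)$.

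For $j\ge2$ the replies $r(j)$ are independent. Each equals $1$ with probability $(2+o(1))/N$ and is otherwise uniform, so $\mathbb Ed_1\to3$. As in Lemma S3, except with negligible probability, $\max_id_i\le\log N$, $\sum_id_i^2\le3N$, and $X_j\le(\log N)^2/N$ for all $j\ge2$.

Condition on $\mathcal X$, in which $X_1=u$, and define $H$ as before. Its first row is zero, and $q$ is the first unit vector. In a row $i\ge2$, Column chooses the largest $U_{ij}$. This maximum $t$ exceeds $1-N^{-1/2}$ except with negligible probability. Given $t$, it is attained at $j\notin I_i$ with probability proportional to $1/(t-X_j)$. Thus $P_{i1}=(2+o(1))/N$, and $P_{ij}=(1+o(1))/N$ for the other $j\notin I_i$.

It follows that $\|E\|\to0$ and $\|a\|\|Eq\|=O(d_1/N)$. Also
$$a^{\mathsf T}q+a^{\mathsf T}Eq=a^{\mathsf T}Hq=(1+o(1))(d_1+1)/N.$$
By (T2) and Lemma S4, the conditional probability of acyclicity averages to $(4e+o(1))/N$. ∎

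## S4. Frequency of best reply vectors

We prove Theorem 1. Put $R=\lambda+\sqrt N$ and $\ell=N/R$, so that $\ell\to\infty$ and $\ell\le\sqrt N\le R$.

### Distance from a rank-one map

Let $\bar\theta_i=\int\theta_i\,d\mu$ and $\Delta_i=\sum_j|P_{ij}-(1-\bar\theta_i)\omega_j|$. Summing over $j$ shows that $|q_i-\bar\theta_i|\le\Delta_i$. We claim that
$$\mathbb E\Big[1_{\mathcal G}\sum_id_i\Delta_i\Big]=o(R).\tag{6}$$

Build row $i$ from the generic row by replacing the entries in $I_i$ with independent entries $V_{ij}$. On the event $J\notin I_i$, a column $j\notin I_i$ is the best reply exactly when $J=j$ and $Y<Z_i$. Hence
$$\sum_j\Big|P_{ij}-\omega_j+\frac1N\int h_j\theta_i\,d\mu\Big|\le2p_i .$$
With $\delta(y)=N^{-1}\sum_j|h_j(y)-1|$, it follows that
$$\Delta_i\le2p_i+\int\delta\,\theta_i\,d\mu+\bar\theta_i\int\delta\,d\mu.$$

On $\mathcal G$ we have $\sum_id_ip_i=O(1)$. Lemma S3(2) and (G3) give
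$$\delta(y)=O\Big(\varepsilon+1_{y>\tau}+\frac1N\sum_j\kappa(X_j\mid y)\Big),\qquad\int\delta\,d\mu=O(\varepsilon).$$
By (3), $\sum_id_i\theta_i(y)\le\sum_ld_{r(l)}\kappa(y\mid X_l)$. The variable $d_{r(l)}$ is independent of the $X_j$ and has mean at most $2$. Taking expectations, and absorbing the terms $j=l$ into $O(1)$, we bound the left side of (6) by
$$O(1)+O(N)\int\chi(y)\big(\varepsilon+1_{y>\tau}+\psi(y)\big)\mu(dy).$$

In the opposed case this is $O(1)$ by (1). In the aligned case $\chi$ is nondecreasing and $\psi$ is nonincreasing, so $N\int\chi\psi\,d\mu\le N\beta^2\le\lambda^2/N=o(\lambda)$. Moreover,
$$N\int_{y>\tau}\chi\,d\mu=N^2\,\mathbb E\big[(1-U)^{N-1}(1-\max(V,\tau))^N\big]\le\Lambda(y>\tau/2)+\lambda(1-\tau/2)^N,$$
which is $o(R)$ by Lemma S1. This proves (6).

### Weight of the fixed points

Write $p(S)=\sum_{i\in S}p_i$. We claim that
$$\mathbb E\big[1_{\mathcal G}\,|Np(S)-2\lambda|\big]=o(R).\tag{7}$$
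Let $D=\sum_{i\in S}d_i$ and $\psi_l=\psi(X_l)$. By (3),
$$\mathbb E[D\mid\mathcal X]\le\Sigma+\sum_id_i\Delta_i,\qquad\Sigma=\sum_l\psi_l+\sum_{l<l'}(\psi_l+\psi_{l'})1_{r(l)=r(l')}.$$
The indicators in $\Sigma$ are pairwise independent with mean $1/N$. Given the $X_j$, the variable $\Sigma$ therefore has mean $(2-1/N)\sum_l\psi_l$ and variance at most $2\sum_l\psi_l$. By (1), $\mathbb E\Sigma\le2\lambda$ and $\operatorname{Var}\Sigma\le6\lambda$.

On $\mathcal G$, conditional independence gives $\operatorname{Var}(D\mid\mathcal X)\le\log N\cdot\mathbb E[D\mid\mathcal X]$. With (6) we obtain $\mathbb E(D-2\lambda)_+=o(R)$. Lemma S2 gives $\mathbb ED=2\lambda+o(R)$, so $\mathbb E|D-2\lambda|=o(R)$. Lemma S3(3) and Lemma S2 let us replace $D$ by $Np(S)$, which proves (7).

### Coupling the cycles

By (6), (7) and Markov's inequality, we may fix $\mathcal X\in\mathcal G$ such that
$$\bar\Delta:=\sum_ia_i\Delta_i=o(1/\ell),\qquad\bar q:=\sum_ip_iq_i=\frac{2\lambda+o(R)}N.$$
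Stop every orbit when it reaches $S$. Given $S$, let $g'(i)$, for $i\notin S$, be independent with law $p$, each maximally coupled with $g(i)$. Call a row $i\notin S$ *defective* if $g(i)\ne g'(i)$.

Without conditioning on $S$, the data of different rows are independent, and
$$\Pr(i\text{ is defective})=\tfrac12\sum_{i'}|H_{ii'}-(1-q_i)p_{i'}|\le\tfrac12\big(\Delta_i+|q_i-\bar\theta_i|\big)\le\Delta_i .$$

Let $L$ and $L'$ be the largest expected numbers of distinct rows on an orbit of $g$ and of $g'$, over all starting rows. Each step of $g'$ lands in $S$ or on a visited row with conditional probability at least $\bar q$, so $L'\le1+1/\bar q$. The birthday bound gives $L'=O(\sqrt N)$, because uniform sampling maximizes the chance of no repetition. Together these yield $L'=O(\ell)$.

Each newly visited row points to $i$ with probability at most $Ka_i$. An orbit started at another row therefore reaches $i$ with probability at most $Ka_iL$ under $g$, and at most $Ka_iL'$ under $g'$. These events do not involve the data of row $i$. Consequently,
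$$\Pr(\text{a }g'\text{-orbit with start drawn from }a\text{ meets a defective row})\le(1+KL')\bar\Delta=o(1).\tag{8}$$

We next bound $L$. Let $\bar L$ be the expected number of rows on a $g$-orbit with start drawn from $a$. Exposing the first step of an orbit gives $L\le1+K\bar L$. The $g$-orbit follows the $g'$-orbit up to the first defective row. After that row it visits at most $L$ new rows in conditional expectation, since the unvisited rows are still unexposed. By (8), $\bar L\le L'+o(1)L$, and hence $L=O(\ell)$.

If a defective row $i$ lies on a cycle of length at least two, the orbit of its image must reach $i$. For either map, the probability that this happens for some $i$ is at most
$$\sum_i\Delta_i\,Ka_i(L+L')=O(\ell\bar\Delta)=o(1).$$
So $g$ and $g'$ have the same cycles of length at least two, with probability tending to one.

### Cycles of the rank-one map

Now condition on $S$ as well. By Lemma S2 and (7), we may assume that
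$$n_1=\lambda+o(R),\qquad p(S)=2n_1/N+o(1/\ell).$$
Let $\mathcal A\subseteq S^c$ be the set of rows on cycles or loops of $g'$, and put $M=|\mathcal A|$. By (T2), applied to a matrix of rank one, a given set $\mathcal A$ with a given permutation of it occurs with probability
$$p(S\cup\mathcal A)\prod_{i\in\mathcal A}p_i .$$
Thus the permutation is uniform given $\mathcal A$. Moreover, $\mathcal A$ has the law of $\{i_1,\dots,i_M\}$, where $i_1,i_2,\dots$ are independent with law $p$, and $i_{M+1}$ is the first term that repeats an earlier one or lies in $S$.

The variables $p_{i_t}$ have mean $\zeta=\sum_ip_i^2=(2+o(1))/N$ and variance $O(N^{-2})$. Therefore
$$\Pr(M=m)=\mathbb E\Big[1_{M\ge m}\Big(p(S)+\sum_{t\le m}p_{i_t}\Big)\Big]=\Pr(M\ge m)\,\big(p(S)+m\zeta\big)+O(\sqrt m/N).$$
Fix $K_1\ge1$. For $m\le K_1\ell$ we have $p(S)+m\zeta=2(n_1+m)/N+o(1/\ell)=O(1/\ell)$. Iterating the recursion for $\Pr(M\ge m)$ accumulates an error $O(\ell^{3/2}/N)=o(1)$. Uniformly in this range, we obtain
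$$\Pr(M=m)=f(m)+o(1/\ell),\qquad f(m)=\frac{2(n_1+m)}N\,e^{-m(m+2n_1)/N}.$$

The function $f$ is a unimodal probability density on $[0,\infty)$, with maximum $O(1/\ell)$. Its mass beyond $K_1\ell$ is at most $e^{-K_1/4}$, because either $n_1\ge R/4$ or $\sqrt N\ge R/2$. Letting $K_1$ grow gives
$$\sum_m|\Pr(M=m)-f(m)|\to0.\tag{9}$$

By (T3), the cycle type of $g'$ equals $\boldsymbol c$ with probability $z(\boldsymbol c)\sum_{m\ge0}\Pr(M=C+m)/m!$. The values $z(\boldsymbol c)$ with a given $C$ sum to at most one. Unimodality gives $\sum_C|f(C+m)-f(C)|=O(m/\ell)$. Hence
$$\sum_{\boldsymbol c}\big|\Pr(\boldsymbol c\mid\mathcal X,S)-e\,z(\boldsymbol c)f(C)\big|\le\sum_{m\ge0}\frac1{m!}\sum_C|\Pr(M=C+m)-f(C)|\to0.$$
The sum $\sum_{\boldsymbol c}e\,z(\boldsymbol c)f(C)$ is bounded uniformly over $n_1\le N$. We may therefore average over $(\mathcal X,S)$ and replace the law of $n_1$ by the Poisson law. This proves part (a).

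In the construction of part (b), $\Pr(M=m\mid n_1)=\int_m^{m+1}f$. This law also satisfies (9), which proves (b).

### Predictive value

By the symmetry between the players, we may let Row move first. The first row played then has law $a$, and the dynamics converges exactly when its $g$-orbit reaches $S$. By (8) and Lemma S3(4), we may instead use a $g'$-orbit with start drawn from $p$, at a cost of $o(1)$.

Condition on $S$, $\mathcal A$ and the permutation of $\mathcal A$. The remaining arrows form a forest with weight $\prod_ip_{g'(i)}$. An arrow entering $S\cup\mathcal A$ can be redirected to any point of that set without creating a cycle. So the orbit first meets the set at $i$ with probability $p_i/p(S\cup\mathcal A)$, and it avoids $S$ with probability $p(\mathcal A)/p(S\cup\mathcal A)$.

Since $M=O_P(\ell)$, Kolmogorov's inequality for the partial sums of the $p_{i_t}$ gives $Np(\mathcal A)=2M+o_P(\ell)$. We also have $Np(S)=2n_1+o_P(R)$ and $M=C+O_P(1)$. Finally, $R=O_P(n_1+C)$. This is clear if $\lambda\ge\sqrt N$, and otherwise it follows from (9) and $\max f=O(N^{-1/2})$. Thus
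$$\frac{p(\mathcal A)}{p(S\cup\mathcal A)}=\frac C{C+n_1}+o_P(1).$$
The vector of $g'$ is determined by the conditioning and equals $\boldsymbol v$ with probability tending to one. It follows that
$$\mathbb E\big[\varphi(\boldsymbol v)\,(1_{\text{no convergence}}-\mathcal F(\boldsymbol v))\big]\to0$$
uniformly over functions $|\varphi|\le1$. This is part (c). ∎

## S5. Games with many fixed points

We prove Theorem 3. Fix a family of disjoint cycles of lengths at least two, using $m$ rows and $m$ columns. For each of these $2m$ lines $v$, let $v^+$ be its successor on its cycle, and let $x_v$ be its best rank.

The $2m$ best replies occupy distinct cells. Each line contains $m-2$ further cells of the $m\times m$ block, and $N-m$ cells outside it. By independence of the cells, the family is present with probability
$$\int\prod_v(1-x_v)^{N-m}\big(1-\kappa(x_{v^+}\mid x_v)\big)\prod_{(v,v')}\Pr(U>x_v,V>x_{v'})\;\prod_vdx_v,\tag{10}$$
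where $(v,v')$ runs over the further cells of the block.

For fixed $m$, the product over these cells lies between $1-m\sum_vx_v$ and $1$. The measure $N(1-x)^{N-m}dx$ has first moment $O(1/N)$ and is within $O(1/N)$ of $\mu$ in total variation. So for cycle lengths $k_1,\dots,k_s$, expression (10) equals
$$N^{-2m}\Big(\prod_it_{k_i}+O(1/N)\Big).$$
There are $(N)_m^2/\prod_ik_i$ ordered families with these lengths, where $(N)_m$ is the falling factorial. Every fixed joint factorial moment of the $n_k$ therefore differs by $o(1)$ from that of the stated Poisson variables.

To control long cycles, take a single $k$-cycle and put $n=N-k/2$. In (10) use
$$\Pr(U>x,V>y)\le\sqrt{(1-x)(1-y)},$$
so that each line has weight at most $(1-x_v)^{n-1}$. Then discard every second factor $1-\kappa$. The integral splits into $k$ double integrals, and it is at most $n^{-2k}(1-\beta_n)^k$, where
$$\beta_n=n\,\mathbb E[(1-U)^{n-1}(1-V)^n]\ge\frac\lambda{2N}.$$
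The last inequality uses $N/2\le n\le N-1$. The arithmetic–geometric mean inequality gives $(N)_k\le(n+1/2)^k$. Hence, for all $2\le k\le N$,
$$\mathbb En_k\le\frac{e^2}k\Big(1-\frac\lambda{2N}\Big)^k.$$

Discarding alternate factors also gives $t_k\le(1-\beta)^k$, with $\beta$ as in (1), and $\beta\ge\lambda/(2N)-\mathrm{negl}$. Both sequences of means thus have uniformly geometric tails.

Along any subsequence on which every $t_k$ converges, the method of factorial moments gives the joint Poisson limit for finitely many $k$. The tail bounds extend this to total variation convergence of the whole sequence. Every subsequence has such a further subsequence, which proves the approximation.

Finally, $\|T\|^2\le1-\beta<1$, so the series for $\log\det_2(\mathrm{Id}-T^2)$ converges. ∎

## S6. Asymptotics for Gaussian payoffs

**Lemma S5.** *If $\liminf\Gamma>-1$ and $(1-\Gamma)\log N\to\infty$, then*
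$$\lambda\sim\frac{((-\gamma)!)^2}{\sqrt{1-\Gamma^2}}\left(\frac{N^2}{4\pi\log N}\right)^{\gamma}.$$
*In particular, $\lambda=o(N)$.*

*Proof.* Passing to subsequences, we may assume that $\Gamma$ converges and has constant sign. Let $A_s=\Phi^{-1}(1-s/N)$. The density of $(U,V)$ at $(s/N,t/N)$ is
$$\frac1{\sqrt{1-\Gamma^2}}\exp\left(\frac\gamma2(A_s^2+A_t^2)-\frac{\Gamma(A_s-A_t)^2}{2(1-\Gamma^2)}\right).\tag{11}$$
The mean $\lambda$ is the integral of (11) against $(1-s/N)^{N-1}(1-t/N)^{N-1}\,ds\,dt$. The region $\max(s,t)>(\log N)^2$ contributes a negligible amount.

Mills' ratio gives, uniformly for $s,t\in[(\log N)^{-2},(\log N)^2]$,
$$e^{A_s^2/2}\sim\frac N{s\sqrt{4\pi\log N}},\qquad A_t-A_s=(1+o(1))\frac{\log(s/t)}{\sqrt{2\log N}}.\tag{12}$$
The first relation holds as an upper bound for all smaller $s$ too. For fixed $s$ and $t$, the last term of the exponent in (11) tends to zero. After division by $(1-\Gamma^2)^{-1/2}(N^2/(4\pi\log N))^\gamma$, the integrand is therefore asymptotic to $(st)^{-\gamma}e^{-s-t}$.

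It remains to dominate the normalized integrand. For $\Gamma\ge0$, discard the last term of the exponent. This gives the bound $O((1+s^{-1/2})(1+t^{-1/2})e^{-(s+t)/2})$.

For $\Gamma<0$, the exponent equals $(2\Gamma A_sA_t-\Gamma^2A_s^2-\Gamma^2A_t^2)/(2(1-\Gamma^2))$, which is nonincreasing in $A_s,A_t\ge0$. We may thus replace $s,t$ by $\max(s,1),\max(t,1)$ in (11) and apply (12). The resulting bound is a fixed polynomial times $e^{-(s+t)/2}$. Dominated convergence proves the formula.

For $\Gamma\le0$ we have $\lambda\le1$. For $\Gamma\ge0$ the formula gives
$$\frac\lambda N=O\Big(\big((1-\Gamma)\log N\big)^{-1/2}\big(N/\sqrt{\log N}\big)^{-\frac{1-\Gamma}{1+\Gamma}}\Big)=o(1).\qquad∎$$

**Proof of Corollary 4.** Part (a) follows from Lemma S5 and Theorem 2.

By Theorem 1(b), if $\lambda=o(N)$ and $\lambda/\sqrt N\to w\in[0,\infty]$, then $\mathcal F(\boldsymbol v)$ converges in law to $1-w/\sqrt{w^2+\xi}$. For $w=\infty$ the limit is zero. For finite $w$ its mean is $1-\sqrt\pi\,we^{w^2}\operatorname{erfc}(w)$.

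For fixed $\Gamma\le1/3$ we have $w=0$, by Lemma S5 or, when $\Gamma\le0$, because $\lambda\le1$. At $\Gamma=1/3$ this is due to the factor $(\log N)^{-1/4}$. For fixed $\Gamma\in(1/3,1)$ we have $w=\infty$. In both cases,
$$\log M=\log\ell+O_P(1)=\nu\log N+O_P(\log\log N).$$
With (T3), this proves (b). The expansion $2\gamma=\frac12+\frac98(\Gamma-\frac13)+O((\Gamma-\frac13)^2)$, inserted in Lemma S5, gives the value of $w$ in (c).

For (d), suppose $4(1-\Gamma)\log N\to\sigma^2<\infty$. By (12), for fixed $s\ne t$,
$$1-\kappa(t/N\mid s/N)=\Phi\left(\frac{A_t-\Gamma A_s}{\sqrt{1-\Gamma^2}}\right)\longrightarrow\Phi\left(\frac\sigma2+\frac{\log(s/t)}\sigma\right).$$
If $\sigma=0$ the limit is $1_{s>t}$, which is also the exact kernel at $\Gamma=1$. Rescaled by $N$, the measure $\mu$ converges in total variation to the standard exponential law. Bounded convergence shows that $\beta$ has a positive limit, so Theorem 3 applies by (1). It also shows that $t_k\to\operatorname{tr}T_\sigma^{2k}$.

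These limits are positive for $\sigma>0$. They vanish for $\sigma=0$, since a cyclic sequence cannot decrease at every step. The bound $t_k\le(1-\beta)^k$ allows us to sum over $k$.

Finally, if $(1-\Gamma)\log N\to\infty$, then $\lambda=o(N)$, by Lemma S5 when $\Gamma\ge0$ and by $\lambda\le1$ otherwise. Theorem 2 then gives $\Pr(\text{acyclic})\to0$. ∎
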